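# Mean-Field Possibilistic Variational Inference and the Complexity of Nearly Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possibilistic variational inference compares a posterior with a candidate through an upper and a lower consistency bound. We show that the gap between these bounds controls the cost of optimization. Split $d$ parameters into blocks of size at most $b$, and let $\kappa\ge1$. For every convex Lipschitz loss on a cube, a deterministic method with $\widetilde O(b\kappa^3)$ first-order queries attains an excess loss comparable to the smallest gap between the upper bound of a block mean-field candidate $g$ and the lower bound of $g^\kappa$. The factors of $g$ are arbitrary and unknown. In particular, a convex function whose excess values lie within a factor $\kappa$ of a block-separable function can be minimized to high accuracy with a number of queries polylogarithmic in $d$. Nothing is assumed about its curvature. We prove that $\Omega(b\kappa^2)$ queries are necessary. For symmetric scalar factors with a doubling property, a simple stochastic optimizer matches this bound up to logarithms.

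## 1 Introduction

Variational learning derives optimizers from approximations of a posterior, and mean-field approximations lead to coordinatewise updates (Khan and Rue, 2023). Singh et al. (2025) carried this programme over to possibility theory. Their maxitive Donsker–Varadhan formula gives two consistency bounds (CBOs), which measure how far a candidate is from lying above or below the posterior. A second-order expansion of these bounds for Gaussian candidates produces their `CBOpt` optimizers.

That derivation needs a curvature condition and gives no convergence guarantee. Its authors also leave anisotropic and non-Gaussian candidates untested. The basic question behind the programme therefore remains: *if a posterior has a good mean-field approximation, is it easy to optimize?*

There is reason to doubt it. General convex minimization needs a number of queries linear in the dimension. Methods that avoid this cost are usually told the right geometry, or else compare the Hessian everywhere with a fixed matrix. The CBOs compare only function values. They allow kinks in arbitrary directions, and subgradients that point the wrong way in most coordinates. We show that the answer is nevertheless positive for all convex losses.

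**Contributions.** The main result is an oracle inequality (Theorem 1). One algorithm competes with all block mean-field candidates, at a query cost linear in the block size and polylogarithmic in the dimension. For symmetric scalar factors we give a second algorithm, which uses stochastic gradients and $O(d)$ amortized operations per step (Theorem 2). A lower bound (Theorem 3) shows that, up to logarithms, the first algorithm is optimal in the block size and the second is optimal in $\kappa$. These algorithms compete with the best candidate even though learning a conservative approximation to it requires $\Omega(d)$ queries (Proposition 2).

**Outline.** Section 2 introduces the consistency gap, and Section 3 relates it to first-order queries. Sections 4 and 5 present the algorithms, Section 6 the lower bounds, and Section 7 the limitations. Related work is in Appendix A and the remaining proofs are in Appendix B.

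## 2 Primer on Consistency Bounds

A *possibility function* on $\Theta$ is a map $g:\Theta\to[0,1]$ with supremum $1$. A regularized loss $\hat\ell$ determines the maxitive posterior
$$
g^\star_{\max}=e^{-F},\qquad F\doteq\hat\ell-\inf\hat\ell .
$$
The consistency bounds of Singh et al. (2025) are
$$
\underline{\mathrm{CBO}}(g)\doteq\inf_\Theta\{-\hat\ell-\log g\},\qquad
\overline{\mathrm{CBO}}(g)\doteq\sup_\Theta\{-\hat\ell-\log g\}.
$$
For $\kappa\ge1$, the power $g^\kappa$ is a more informative possibility function. With $D_{\max}(g\|f)\doteq\sup\log(g/f)$, we define the *consistency gap*
$$
\Gamma_\kappa(g)\doteq\overline{\mathrm{CBO}}(g)-\underline{\mathrm{CBO}}(g^\kappa)
=\underbrace{D_{\max}(g^\star_{\max}\|g)}_{\gamma_+}+\underbrace{D_{\max}(g^\kappa\|g^\star_{\max})}_{\gamma_-}.
$$
Writing $\Phi\doteq-\log g$, the numbers $\gamma_\pm\ge0$ are the smallest for which
$$
\Phi-\gamma_+\ \le\ F\ \le\ \kappa\Phi+\gamma_- .\tag{1}
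$$
Thus $\Gamma_\kappa(g)=0$ exactly when $g^\kappa\le g^\star_{\max}\le g$.

We take $\Theta=Q\doteq[-1,1]^d$, except in Section 5. Fix a partition of the coordinates into $m$ blocks of sizes $b_i\le b$, and write $\theta=(\theta_1,\dots,\theta_m)$. The *mean-field family* $\mathcal G$ consists of all products $g(\theta)=\prod_i g_i(\theta_i)$ of possibility functions. We set $\phi_i\doteq-\log g_i$.

## 3 First-Order Queries and the Linearized Lower CBO

Throughout, $\hat\ell$ is convex. A *query* at $z\in Q$ returns $\hat\ell(z)$ and a subgradient $v$ with $\|v\|_\infty\le G$, where $G>0$ is known. In particular $F\le 2dG$ on $Q$. For a target accuracy $\varepsilon>0$, put
$$
L\doteq\log\big(2\kappa d\,(2+G/\varepsilon)\big).
$$
The centre-of-gravity method reaches accuracy $\varepsilon$ with $O(dL)$ queries (Levin, 1965; Newman, 1965). The factor $d$ is unavoidable in general (Nemirovski and Yudin, 1983).

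The link to mean-field candidates is that the lower CBO of a product, taken against a linear loss, is a sum over blocks.

**Proposition 1.** *Let $\Phi=\sum_i\phi_i$ satisfy (1) on a product domain, and define*
$$
\mu_i(z_i,v_i)\doteq\inf_y\{\kappa\phi_i(y)+\langle v_i,z_i-y\rangle\}.
$$
*If $v$ is a subgradient of $F$ at $z$, then*
$$
F(z)-\gamma_-\le\sum_i\mu_i(z_i,v_i).\tag{2}
$$

*Proof.* For every $y$ we have $\kappa\Phi(y)+\gamma_-\ge F(y)\ge F(z)+\langle v,y-z\rangle$. Rearrange and minimize over each block. ∎

The term $\mu_i$ is the lower CBO of $g_i^\kappa$ for the loss $y\mapsto\langle v_i,y-z_i\rangle$. Our algorithms keep these terms small on average, for all candidates at once, without computing them.

## 4 An Oracle Inequality for Mean-Field Candidates

**Theorem 1 (Mean-field oracle inequality).** *Given the partition, $\kappa\ge1$, $G$ and $\varepsilon$, Algorithm 1 makes $O(b\kappa^3\log(2\kappa)L^3)$ queries and returns $\hat\theta\in Q$ with*
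$$
\hat\ell(\hat\theta)-\min_Q\hat\ell\ \le\ \max\Big\{\varepsilon,\ 4\inf_{g\in\mathcal G}\big[\overline{\mathrm{CBO}}(g)-\underline{\mathrm{CBO}}(g^\kappa)\big]\Big\}.
$$
*In particular, $\hat\theta$ is $\varepsilon$-optimal whenever $\Phi\le F\le\kappa\Phi$ for some block-separable $\Phi$.*

With one block and $\kappa=1$, this recovers the classical bound up to logarithms. In general the block size takes the place of the dimension.

**Example 1 (Conjugate candidates).** Suppose that $A$ is differentiable, convex and block-separable, that $\hat\ell-A$ and $\kappa A-\hat\ell$ are convex, and that $\hat\ell$ has an interior minimizer $u$. These are global forms of the two curvature conditions behind `CBOpt`. The Bregman candidate $g=\exp(-D_A(\cdot\|u))$ then has zero gap. Theorem 1 applies without knowledge of $A$.

**Example 2 (Values suffice).** The loss $\max\{|\theta_1|+|\theta_2|,\,2|\theta_1+\theta_2|\}$ has a scalar mean-field candidate with $\Gamma_2=0$. It has a kink along $\theta_1=-3\theta_2$, so $\kappa A-\hat\ell$ is not convex for any $\kappa$ and any separable convex $A$. More generally, suppose $k$ excess losses share a minimizer and each has zero gap at $\kappa$. Their maximum has zero gap at $k\kappa$, by averaging the corresponding functions $\Phi$.

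**The algorithm.** Let $\Pi$ denote coordinatewise projection onto $Q$. We extend the loss to $\mathbb R^d$ by
$$
\hat\ell(z)\doteq\hat\ell(\Pi z)+G\|z-\Pi z\|_1.\tag{3}
$$
One query at $\Pi z$ answers a query at $z$ (Appendix B.1). For a sufficiently large absolute constant $C$, set
$$
c_0=6401,\quad c_1=48c_0,\quad J=\lceil\log_2(240\kappa)\rceil,\quad s=2^{-J}/c_1,\quad \Lambda=3\kappa/s,
$$
$$
N=\lceil Cb\kappa^2L\rceil,\quad n=\lceil C\kappa JL\rceil,\quad \tau_j=2^js,\quad r_j=1-c_1\tau_j\quad(0\le j\le J).
$$
The factors $r_j$ decrease to $r_J=0$. We have not optimized the constants.

**Algorithm 1.** Start from $\eta=0$ and $\Delta=2dG$. While $\Delta>\varepsilon$, run the epoch below and then halve $\Delta$. Return $\eta$.

1. For each block, let $S_i$ be the zero function on $\mathcal C_i=[-2d,2d]^{b_i}$.
2. Perform $N$ *rounds*, each consisting of (a), (b) and (c).
   - **(a) Propose.** Let $W_i$ be the average of $e^{S_i}$ over $\mathcal C_i$, and let $\bar\beta_i$ be the mean of the density proportional to $e^{S_i}$. Set $x_i=\Lambda W_i\bar\beta_i/(d+W_i)$, $j_i=0$ and $p_i=q_i=0$.
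   - **(b) Query.** Repeat the following $n$ times. Query the point with blocks $z_i=\eta_i+r_{j_i}x_i$, obtaining $v$. Set $M=\Delta+(\hat\ell(z)-\hat\ell(\eta))_+$. For each block, let $h=v_i/(nM)$.
     - If $j_i<J$ and $\langle q_i+h,\bar\beta_i\rangle\ge\tau_{j_i}$, the block *retreats*. Choose $\lambda\in(0,1]$ with $\langle q_i+\lambda h,\bar\beta_i\rangle=\tau_{j_i}$. Set $p_i\leftarrow p_i+q_i+\lambda h$, then $q_i\leftarrow0$ and $j_i\leftarrow j_i+1$.
     - Otherwise set $q_i\leftarrow q_i+h$.
   - **(c) Update.** Set $S_i(\beta)\leftarrow S_i(\beta)+\min\{-\langle\beta,p_i\rangle,s\}+\min\{-\langle\beta,q_i\rangle,s\}-4c_1s^2$.
3. Replace $\eta$ by $\Pi z$, where $z$ is the query of smallest loss in this epoch.

**Why blocks retreat.** Steps (a) and (c) form a betting strategy in the tradition of Cover (1991) and Orabona and Pál (2016). Betting alone has a weakness here. One block that oversteps into a steep region can supply the whole right-hand side of (2), which makes the subgradient worthless for the other blocks. A different block could do this at every query.

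Within a round, however, blocks move only towards $\eta$. Every overstep is therefore already present at the earlier queries of that round, and (1) bounds their total. This is the step that removes the dependence on the number of blocks.

The output also determines a variational approximation. Each value of each of its factors costs one evaluation of the loss.

**Corollary 1.** *Suppose $\Gamma_\kappa(g)=0$ for some $g\in\mathcal G$, and run Algorithm 1 with accuracy $\varepsilon/(2\kappa m)$. The product $\hat g$ of the factors*
$$
\hat g_i(y)=\exp\Big(-\tfrac1\kappa\big[\hat\ell(y,\hat\theta_{-i})-\hat\ell(\hat\theta)\big]_+\Big)
$$
*belongs to $\mathcal G$ and satisfies $\Gamma_{\kappa^2}(\hat g)\le\varepsilon$.*

## 5 A Coordinatewise Optimizer for Symmetric Candidates

In this section $\Theta=\mathbb R^d$ and $\hat\ell=\mathbb E\hat\ell_\xi$ is finite, with a minimizer in $Q$. Each $\hat\ell_\xi$ is convex. A query at $z\in Q$ draws a fresh $\xi$ and returns only a subgradient $v$ of $\hat\ell_\xi$, with $\|v\|_\infty\le G$. We write $\underline{\mathrm{CBO}}_\xi$ for the lower CBO of $\hat\ell_\xi$.

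For $B\ge2$, let $\mathcal G_B$ consist of the candidates
$$
g(\theta)=\exp\Big(-\sum_{i=1}^d\varphi_i(|\theta_i-u_i|)\Big),\qquad u\in Q,
$$
where each $\varphi_i:[0,\infty)\to[0,\infty)$ is convex, $\varphi_i(0)=0$ and $\varphi_i(2t)\le B\varphi_i(t)$. The family $\mathcal G_4$ contains all products of Gaussian, Laplace and Huber factors, with arbitrary scales.

Put $\delta=\min\{1,\varepsilon/(dG)\}$ and $\rho=1/(10B^4\kappa)$, and define
$$
a_0=0,\qquad a_k=\delta\big((1+\rho)^{k-1}-1\big)\quad(k\ge1).
$$
Let $K$ be the least index with $a_K\ge2$, and let $T=\lceil10B\kappa K\rceil$.

**Algorithm 2.** Start from $\eta=0$, run $\lceil CL\rceil$ epochs of the following form, and return $\eta$.

1. Give each coordinate an empty stack. A stack holds nonzero numbers of a common sign $\sigma$. At height $k$, its *position* is $\Pi(\eta_i-\sigma a_k)$.
2. Repeat the following $T$ times. Query the vector of positions, obtaining $v$. In each coordinate:
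   - While $v_i\neq0$ and the top entry exists and has the opposite sign, reduce both magnitudes by the smaller one. Remove the entry if it becomes zero.
   - Push what remains of $v_i$, if anything.
3. Replace $\eta$ by the average of the $T$ queries.

**Theorem 2.** *Algorithm 2 makes $O(B^5\kappa^2L^2)$ queries, with $O(d)$ amortized arithmetic operations per query. Its output satisfies*
$$
\mathbb E\hat\ell(\hat\theta)-\min\hat\ell\le\varepsilon+2\inf_{g\in\mathcal G_B}\big[\overline{\mathrm{CBO}}(g)-\mathbb E\,\underline{\mathrm{CBO}}_\xi(g^\kappa)\big].
$$

**Remark 1.** The method keeps no curvature estimate. A coordinate advances by a fixed relative amount, and can be moved back only by as much gradient as moved it forward.

## 6 Lower Bounds

**Theorem 3.** *Let $b\ge1$ and $\kappa\ge9$. There is $m=\mathrm{poly}(b,\kappa)$ such that the following holds for $m$ blocks of size $b$ and $G=\kappa/m$. For every randomized algorithm making fewer than $b\kappa^2/225$ queries, some convex loss has a candidate $g\in\mathcal G$ with $\Gamma_\kappa(g)=0$, and yet $F(\hat\theta)>2$ with probability at least $0.9$. For $b=1$, the candidate is a Laplace product and its gap also vanishes on $\mathbb R^d$.*

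One might try to prove Theorem 1 by first learning a good candidate and then using its geometry. The next result shows that this first step is already too expensive.

**Proposition 2.** *Let $1\le T\le d/10$ and $G=\sqrt d$. Suppose an algorithm makes at most $T$ queries. Suppose also that, whenever some diagonal Gaussian candidate has $\Gamma_2=0$, it returns $\hat g\ge g^\star_{\max}$ with probability at least $0.9$. Run it on $\hat\ell=\frac12\|\theta\|_2^2$ and draw a coordinate $j$ uniformly. With probability at least $0.8$,*
$$
\hat g(te_j)\ge\exp\Big(-\frac{10T}{d}\cdot\frac{t^2}{2}\Big)\qquad\text{for all }t\in[-1,1].
$$

A reliably conservative method must therefore inflate most variances by a factor of order $d/T$, even on the standard Gaussian posterior.

## 7 Discussion

The two consistency bounds, taken together, define a condition number for convex optimization. It involves only function values, and an optimizer can benefit from it without finding the candidate that attains it. The results also separate two goals of possibilistic variational inference. For fixed $b$ and $\kappa$, finding the mode takes polylogarithmically many queries. Finding an informative envelope for all coordinates takes a number at least linear in $d$.

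**Limitations.** For general factors we do not determine the optimal exponent of $\kappa$, which lies between $2$ and $3$. Theorem 1 counts queries only, and Algorithm 1 uses exact $b$-dimensional log-concave integrals. The partition must be supplied; unknown partitions and overlapping factors remain open. The results assume convexity, so they do not cover general neural-network training, and we report no experiments.

## References

- Bauschke, H., Bolte, J., and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity. *Mathematics of Operations Research*, 42.
- Cover, T. (1991). Universal portfolios. *Mathematical Finance*, 1.
- Cutkosky, A. (2019). Artificial constraints and hints for unbounded online learning. *COLT*.
- Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
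- Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31.
- Kempka, M., Kotłowski, W., and Warmuth, M. (2019). Adaptive scale-invariant online algorithms for learning linear models. *ICML*.
- Khan, M. E. and Rue, H. (2023). The Bayesian learning rule. *JMLR*, 24.
- Kunstner, F., D'Orazio, R., Portella, V., and Taylor, A. (2026). Mirror Polyak and a primal-dual lifting. arXiv:2608.17252.
- Kunstner, F., Portella, V., Schmidt, M., and Harvey, N. (2023). Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527.
- Levin, A. (1965). On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.
- Lu, H., Freund, R., and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28.
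- Mhammedi, Z. and Koolen, W. (2020). Lipschitz and comparator-norm adaptivity in online learning. *COLT*.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Newman, D. (1965). Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12.
- Orabona, F. and Pál, D. (2016). Coin betting and parameter-free online learning. *NeurIPS*.
- Riedmiller, M. and Braun, H. (1993). A direct adaptive method for faster backpropagation learning: the RPROP algorithm. *IEEE ICNN*.
- Singh, J., Wongso, S., Houssineau, J., and Chérief-Abdellatif, B.-E. (2025). Maxitive Donsker-Varadhan formulation for possibilistic variational inference. arXiv:2511.21223.
- Tyurin, A., Pham, Q., Khrulkov, V., and Oseledets, I. (2026). LongTails: Automated research in optimization. arXiv:2611.13872.

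# Supplementary Material

## A Related Work

**Possibilistic variational inference.** The consistency bounds, their expression through $D_{\max}$, and the Bregman candidates and their powers are taken from Singh et al. (2025). We use the exact bounds to analyse algorithms, whereas they approximate the bounds to derive an update.

**Unknown geometry.** The closest guarantees concern losses whose Hessian lies everywhere between $D$ and $\kappa D$, for an unknown diagonal matrix $D$. Kunstner et al. (2023) obtain the contraction factor $1-1/(\sqrt{2d}\,\kappa)$. Tyurin et al. (2026) report an accelerated rate with an additive overhead when the optimal value is known. These methods have a better dependence on $\kappa$ on that smooth class. Relative smoothness allows non-quadratic geometries, but the reference function is an input to the algorithm (Bauschke et al., 2017; Lu et al., 2018; Kunstner et al., 2026). Theorem 1 requires neither a curvature comparison nor a known reference function. It also allows blocks and additive misspecification.

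**Decomposable objectives.** Dong et al. (2022) minimize a sum of low-dimensional convex functions, possibly overlapping, given an oracle for each summand. Here the loss need not decompose, and the factors that approximate it cannot be queried.

**Techniques.** The passage from wealth to regret and the volume estimate in Appendix B.1 are standard in universal portfolios and coin betting (Cover, 1991; Orabona and Pál, 2016). Scale-invariant versions and gradient truncation appear in Kempka et al. (2019), Cutkosky (2019), and Mhammedi and Koolen (2020). The geometric advances in Algorithm 2 resemble RPROP (Riedmiller and Braun, 1993). Theorem 3 adapts the hidden affine pieces of Nemirovski (1994); see also Guzmán and Nemirovski (2015). The ingredients introduced here are the use of (2), the retreat schedule with its accounting, and the cancellation stack.

## B Proofs

### B.1 Proof of Theorem 1

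**Reduction to convex factors on $\mathbb R^d$.** Fix $g\in\mathcal G$ with $\Gamma\doteq\Gamma_\kappa(g)<\infty$. Replace each $\phi_i$ by its closed convex envelope on its cube. The Legendre transform of a separable sum is the sum of the transforms, so this replaces $\Phi$ by its own envelope. Inequality (1) is preserved, because $(F-\gamma_-)/\kappa$ is a closed convex minorant of $\Phi$. Each $\phi_i$ is now convex and nonnegative, and vanishes at some point $u_i$ of its cube.

Extend $F$ and each $\phi_i$ by infimal convolution with $G\|\cdot\|_1$. This preserves convexity, nonnegativity, separability and $\phi_i(u_i)=0$. It also preserves (1), since $\kappa\ge1$. As $F$ is $G$-Lipschitz for $\|\cdot\|_1$, its extension is the one in (3).

Let $v$ be the subgradient returned at $\Pi z$. The function
$$
y\mapsto F(\Pi z)+\langle v,\Pi y-\Pi z\rangle+G\|y-\Pi y\|_1
$$
is convex, since its slopes in coordinate $j$ are $-G\le v_j\le G$. It lies below $F$ and touches it at $z$. Replacing $v_j$ by $G\operatorname{sign}z_j$ wherever $|z_j|>1$ therefore gives a subgradient at $z$, still bounded by $G$. From now on all functions, and the infima defining $\mu_i$, are taken on the whole space.

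We use two standard facts. Linear images of log-concave laws are log-concave. A real log-concave variable $X$ with standard deviation $\varsigma>0$ satisfies $\mathbb P(X\ge\mathbb EX)\ge1/e$ and has density at most $1/\varsigma$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

**Lemma 1.** *Let $0<s\le\tau\le1$. If $X$ is log-concave or constant and $\mathbb EX\le\tau$, then*
$$
\mathbb Ee^{\min\{-X,s\}}\le1+\min\{-\mathbb EX,s\}+c_0\tau^2 .
$$

*Proof.* We use $e^y\le1+y+y^2$ for $y\le1$. If $\mathbb EX\le-s$, the bound $e^s$ suffices. Otherwise $|\mathbb EX|\le\tau$, and the minimum on the right equals $-\mathbb EX$.

If $\varsigma\le80\tau$, use $e^{\min\{-X,s\}}\le1-X+X^2$ and $\mathbb EX^2\le6401\tau^2$.

If $\varsigma>80\tau$, then
$$
\mathbb P(X\ge7\tau)\ge\mathbb P(X\ge\mathbb EX+8\tau)\ge\tfrac1e-\tfrac1{10}\ge\tfrac14 .
$$
The expectation is then at most $\frac34e^\tau+\frac14e^{-7\tau}\le1-\tau+13\tau^2$, and $-\tau\le-\mathbb EX$. ∎

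Index the queries of an epoch by $t$, and put $w_t=1/(nM_t)$. Let $\lambda_{t,i}$ be the fraction chosen if block $i$ retreats at query $t$, and let it be $1$ otherwise. Define the increasing concave function
$$
H(W)=\Lambda\log(1+W/d),
$$
so that $x_i=W_iH'(W_i)\bar\beta_i$.

**Lemma 2.** *If a round changes $W_i$ to $W_i'$, then, summing over that round,*
$$
\sum_t\lambda_{t,i}w_t\langle v_{t,i},z_{t,i}-\eta_i\rangle\le H(W_i)-H(W_i').
$$

*Proof.* Drop the index $i$, and let $k,p,q$ be the final values of $j_i,p_i,q_i$. The left-hand side equals $WH'(W)R$, where
$$
R=\sum_{j<k}r_j\tau_j+r_k\langle q,\bar\beta\rangle .
$$
By construction $\langle p,\bar\beta\rangle=\sum_{j<k}\tau_j\in[0,\tau_k]$, and $\langle q,\bar\beta\rangle<\tau_k$ unless $k=J$. Since $r_J=0$, it follows that $R\le\tau_J\le1/2$.

The function $S$ is concave, so a random vector $\beta$ with density proportional to $e^S$ is log-concave. Put $Y_p=\min\{-\langle\beta,p\rangle,s\}$, and define $Y_q$ in the same way. We have $e^{Y_p+Y_q}\le\frac12(e^{2Y_p}+e^{2Y_q})$. Apply Lemma 1 to each term with parameters $2s$ and $2\tau_k$, except that for $k=J$ we use $e^{2Y_q}\le1+2s+4s^2$. This gives
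$$
\mathbb Ee^{Y_p+Y_q}\le1-\langle p,\bar\beta\rangle+\chi+4c_0\tau_k^2 .
$$
Here $\chi=\min\{-\langle q,\bar\beta\rangle,s\}$ if $k<J$, and $\chi=s$ if $k=J$. In both cases, since $1-r_k=c_1\tau_k$,
$$
\chi\le-r_k\langle q,\bar\beta\rangle+c_1\tau_ks .
$$
Moreover,
$$
\langle p,\bar\beta\rangle-\sum_{j<k}r_j\tau_j=c_1\sum_{j<k}\tau_j^2=\frac{c_1}3(\tau_k^2-s^2).
$$
Using $4c_0=c_1/12$, we obtain
$$
\mathbb Ee^{Y_p+Y_q}\le1-R+c_1\Big(-\frac{\tau_k^2}4+\tau_ks+\frac{s^2}3\Big)\le1-R+2c_1s^2\le(1-R)e^{4c_1s^2}.
$$
The last step uses $1-R\ge1/2$. Hence $W'\le(1-R)W$, and concavity gives $H(W')\le H(W)-WH'(W)R$. ∎

**Lemma 3.** *If an epoch starts with $F(\eta)\le\Delta$, $\Delta>\varepsilon$ and $\Delta\ge4\Gamma$, then one of its queries satisfies $F(z_t)\le\Delta/2$.*

*Proof.* We have $\max\{\Delta,F(z_t)\}\le M_t\le\Delta+F(z_t)$. By (1),
$$
\Phi(\eta)\le\tfrac54\Delta,\qquad\Phi(z_t)\le\tfrac54M_t .\tag{4}
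$$
Write $\mu_{t,i}=\mu_i(z_{t,i},v_{t,i})$. Suppose that $F(z_t)>\Delta/2$ for all $Nn$ queries. Then (2) gives
$$
\sum_{t,i}w_t\mu_{t,i}\ge\frac1n\sum_t\frac{F(z_t)-\Delta/4}{F(z_t)+\Delta}\ge\frac N6.\tag{5}
$$
We bound separately the retained fractions $\lambda_{t,i}$ and the discarded fractions $1-\lambda_{t,i}$ of this sum.

*Retained fractions.* Set
$$
\nu_i=\frac\kappa s\Big(\frac{\phi_i(\eta_i)}\Delta+\frac1d\Big),\qquad\beta_i^\star=\frac{u_i-\eta_i}{\nu_i}.
$$
By (4), $\sum_i\nu_i\le\Lambda$. Also $\|\beta_i^\star\|_\infty\le2sd/\kappa\le d$.

In one round, consider the queries whose contributions end up in $p_i$. Their weights $\lambda_{t,i}w_t$ sum to at most $1/\Delta$. Test the infima defining $\mu_{t,i}$ either all at $u_i$ or all at $\eta_i$. Summing over these queries,
$$
\sum_t\lambda_{t,i}w_t\mu_{t,i}\le\sum_t\lambda_{t,i}w_t\langle v_{t,i},z_{t,i}-\eta_i\rangle+\min\Big\{\langle p_i,\eta_i-u_i\rangle,\frac{\kappa\phi_i(\eta_i)}\Delta\Big\}.
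$$
The last term is at most $\nu_i\min\{-\langle\beta_i^\star,p_i\rangle,s\}$. The same bound holds for the remaining queries of the round, with $q_i$ in place of $p_i$. Sum over all rounds and apply Lemma 2. With $S_i$ and $W_i$ now denoting the values after the last update,
$$
\sum_t\lambda_{t,i}w_t\mu_{t,i}\le H(1)-H(W_i)+\nu_i\big(S_i(\beta_i^\star)+4c_1s^2N\big).\tag{6}
$$

The function $S_i$ is $(NbG/\varepsilon)$-Lipschitz for $\|\cdot\|_\infty$. The cube of radius $(1+NbG/\varepsilon)^{-1}$ about $\beta_i^\star$ lies in $\mathcal C_i$. Integrating $e^{S_i}$ over it gives
$$
S_i(\beta_i^\star)\le\log W_i+1+b\log\big(2d(1+NbG/\varepsilon)\big).
$$
We also have $H(1)\le\Lambda/d$. Since $\nu_i\le\Lambda$, we have $\nu_i\log W_i\le\nu_i\log d+H(W_i)$. Summing (6) over blocks therefore yields
$$
\sum_{t,i}\lambda_{t,i}w_t\mu_{t,i}\le\Lambda\Big[2+\log d+b\log\big(2d(1+NbG/\varepsilon)\big)\Big]+4c_1s^2\Lambda N .
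$$
The last term equals $12\kappa2^{-J}N\le N/20$. Since $\Lambda=O(\kappa^2)$, the first is $O(b\kappa^2(L+\log C))$. This is at most $N/20$ when $C$ is large. The retained fractions thus contribute at most $N/10$.

*Discarded fractions.* Testing at $z_{t,i}$ gives $\mu_{t,i}\le\kappa\phi_i(z_{t,i})$. Each retreat therefore contributes at most $\kappa w_t\phi_i(z_{t,i})$.

Fix a round, and group its queries by the value of $\lfloor\log_2(M_t/\Delta)\rfloor$. Since $\|z_t-\eta\|_1\le2d^2\Lambda$, we have $M_t/\Delta\le1+2d^2\Lambda G/\varepsilon$. Hence there are $O(L)$ groups.

Let $t_0$ be the first query of a group. For every $t$ in that group and every block $i$, the point $z_{t,i}$ lies on the segment from $\eta_i$ to $z_{t_0,i}$. By convexity and nonnegativity,
$$
\phi_i(z_{t,i})\le\phi_i(\eta_i)+\phi_i(z_{t_0,i}).
$$
Each block retreats at most $J$ times in the round, and $M_t\ge M_{t_0}/2$ in the group. By (4), the group contributes at most
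$$
\frac{2\kappa J}{nM_{t_0}}\big(\Phi(\eta)+\Phi(z_{t_0})\big)\le\frac{5\kappa J}n .
$$
The total over groups and rounds is $O(N\kappa JL/n)$, which is at most $N/20$ when $C$ is large.

The sum in (5) is therefore at most $3N/20<N/6$, a contradiction. ∎

*Proof of Theorem 1.* The first query of each epoch is $\eta$, and projection does not increase the loss. Hence $F(\eta)$ never increases. Initially $F(\eta)\le\Delta$. By Lemma 3, this remains true up to and including the first value of $\Delta$ that satisfies $\Delta\le\varepsilon$ or $\Delta<4\Gamma$. Thus $F(\hat\theta)\le\max\{\varepsilon,4\Gamma\}$.

The algorithm does not depend on $g$, so we may take the infimum over $\mathcal G$. There are $O(L)$ epochs, each with $Nn=O(b\kappa^3\log(2\kappa)L^2)$ queries. ∎

*Proof of Corollary 1.* Put $\varepsilon'=\varepsilon/(2\kappa m)$ and $\psi_i=-\kappa\log\hat g_i$. Then $\psi_i\ge0$ and $\psi_i(\hat\theta_i)=0$, so $\hat g\in\mathcal G$. From $\Phi\le F\le\kappa\Phi$ and $\Phi(\hat\theta)\le F(\hat\theta)\le\varepsilon'$, we get
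$$
\phi_i-\varepsilon'\le\psi_i\le\kappa\phi_i+\kappa\varepsilon' .
$$
Summing shows that $\hat\Phi=-\log\hat g$ satisfies $\hat\Phi-m\varepsilon'\le F\le\kappa^2\hat\Phi+\kappa m\varepsilon'$. The gap is at most $(1+\kappa)m\varepsilon'\le\varepsilon$. ∎

### B.2 Proof of Theorem 2

Fix $g\in\mathcal G_B$. Consider one epoch and one coordinate, and drop its index, so that $\phi(y)=\varphi(|y-u|)$. Convexity and doubling give
$$
\varphi(x)+\varphi(y)\le\varphi(x+y)\le\tfrac B2\big(\varphi(x)+\varphi(y)\big)\qquad(x,y\ge0).\tag{7}
$$
Let $z_1=\eta,z_2,\dots,z_{T+1}$ be the successive positions of the stack.

**Lemma 4.** *For every sequence $v_1,\dots,v_T$,*
$$
\sum_{t=1}^T\mu(z_t,v_t)\le\frac1{10}\sum_{t=1}^T\big(\phi(z_t)+2\phi(\eta)+\delta\varphi(1)\big).
$$

*Proof.* Steps with $v_t=0$ contribute zero. The cancellations divide every other $v_t$ into finitely many *pieces* of the same sign. Each piece is either paired with an equal and opposite piece from another step, or is an entry of the final stack.

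Each piece belongs to a stack entry or cancels against one. Define its *site* as the position of the stack when that entry is on top. Paired pieces have the same site.

The site of any piece of $v_t$ lies between $z_t$ and $z_{t+1}$. If the piece was pushed, its site is $z_{t+1}$. If it cancelled against an older entry, then either that entry's height lies between the new and old heights, or the stack was emptied. In the second case $z_{t+1}=\eta$, because $a_0=a_1=0$.

Let $h=fv_t$ be a piece with site $y$, where $0<f\le1$. Testing $\mu$ at $u+z_t-y$ gives
$$
f\mu(z_t,v_t)\le f\kappa\varphi(|z_{t+1}-z_t|)+h(y-u).
$$
The terms $h(y-u)$ cancel over paired pieces. For a surviving entry at height at least $K$, we have $y=-\operatorname{sign}h$, so $h(y-u)\le0$.

Fewer than $K$ pieces remain, and we bound them differently. If $v_t(z_t-\eta)\le0$, testing at $\eta$ gives $\mu(z_t,v_t)\le\kappa\phi(\eta)$. Otherwise step $t$ emptied the stack before pushing, so $z_{t+1}=\eta$. Testing at $z_t$ and using (7) then gives
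$$
\mu(z_t,v_t)\le\tfrac B2\kappa\big(\phi(\eta)+\varphi(|z_{t+1}-z_t|)\big).
$$
Adding all pieces,
$$
\sum_t\mu(z_t,v_t)\le\tfrac B2\kappa\Big(K\phi(\eta)+\sum_t\varphi(|z_{t+1}-z_t|)\Big).\tag{8}
$$

Put $e_t=|z_t-\eta|$. Consecutive positions are never strictly on opposite sides of $\eta$. By (7),
$$
\varphi(|z_{t+1}-z_t|)\le|\varphi(e_{t+1})-\varphi(e_t)| .
$$
Also $e_{t+1}\le e_t+\rho(e_t+\delta)$, so convexity bounds each increase of $\varphi(e_t)$ by $\rho\varphi(2e_t+\delta)$. Since $e_1=0$, the total decrease is at most the total increase. Using (7) again,
$$
\sum_t\varphi(|z_{t+1}-z_t|)\le2\rho\sum_t\varphi(2e_t+\delta)\le2\rho B^3\sum_t\big(\phi(z_t)+\phi(\eta)+\delta\varphi(1)\big).
$$
Insert this in (8), and use $B^4\kappa\rho=1/10$ and $B\kappa K\le T/10$. ∎

*Proof of Theorem 2.* Put
$$
\gamma_+=\sup(\Phi-F),\qquad\gamma_-=\mathbb E\sup(\hat\ell_\xi-\kappa\Phi)-\min\hat\ell .
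$$
Both are nonnegative. Their sum $\Gamma$ is the gap in the theorem, which we may assume finite. The proof of Proposition 1, applied to each fresh $\hat\ell_\xi$, gives
$$
\mathbb EF(z_t)-\gamma_-\le\mathbb E\sum_i\mu_i(z_{t,i},v_{t,i}).
$$

Some point of $Q$ is at distance at least $1$ from $u$ in every coordinate. Hence $\delta\sum_i\varphi_i(1)\le\delta(2dG+\gamma_+)\le2\varepsilon+\gamma_+$.

Let $\bar F=\frac1T\sum_tF(z_t)$. Summing Lemma 4 over coordinates and using $\Phi\le F+\gamma_+$,
$$
\mathbb E\bar F-\gamma_-\le\tfrac1{10}\big(\mathbb E\bar F+2\mathbb EF(\eta)+4\gamma_++2\varepsilon\big).
$$
By convexity, the next point $\eta'$ satisfies
$$
\mathbb EF(\eta')\le\tfrac29\mathbb EF(\eta)+\tfrac{10}9\Gamma+\tfrac29\varepsilon .
$$
Starting from $F(0)\le2dG$, after $\lceil CL\rceil$ epochs the expected excess loss is at most $2\Gamma+\varepsilon$.

Finally, $K=O(B^4\kappa L)$, which gives the query count. Each entry is pushed once and removed at most once, which gives the amortized cost. ∎

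### B.3 Proofs of Results in Section 6

*Proof of Theorem 3.* Let $k$ be the largest odd integer with $k\le\kappa^2/75$. Put $P=bk$, so that $P\ge b\kappa^2/225$. Write $\theta^l\in[-1,1]^m$ for the vector of $l$-th coordinates of the blocks.

Draw independent uniform sign vectors $\zeta_1,\dots,\zeta_P\in\{\pm1\}^m$. Let $l(j)=\lceil j/k\rceil$, and define
$$
u^l=\operatorname{sign}\sum_{j:\,l(j)=l}\zeta_j,\qquad\Phi(\theta)=\frac1m\sum_{i=1}^m\|\theta_i-u_i\|_\infty,
$$
$$
h_j(\theta)=4-\frac jP-\frac\kappa m\langle\zeta_j,\theta^{l(j)}\rangle,\qquad\hat\ell=\max\{\Phi,h_1,\dots,h_P\}.
$$
The oracle returns the gradient of the active $h_j$ with the smallest index. If no $h_j$ is active, it returns a subgradient of $\Phi$. All these vectors are bounded by $G=\kappa/m$.

Hölder's inequality with the second and fourth moments shows that a sum of $k$ random signs has mean absolute value at least $\sqrt{k/3}$. By symmetry, the $m$ independent terms of $\langle\zeta_j,u^{l(j)}\rangle$ have mean at least $1/\sqrt{3k}\ge5/\kappa$. Let $E_1$ be the event that $\frac\kappa m\langle\zeta_j,u^{l(j)}\rangle\ge4$ for all $j$. On $E_1$,
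$$
h_j(\theta)\le\frac\kappa m\langle\zeta_j,u^{l(j)}-\theta^{l(j)}\rangle\le\kappa\Phi(\theta).
$$
Thus $\Phi\le\hat\ell\le\kappa\Phi$ on $\mathbb R^d$, and $\min\hat\ell=0$.

Pad the algorithm so that its output is its $P$-th query. Consider a modified run in which query $t$ is answered using $\max_{j\le t}h_j$. Its $t$-th query $z_t$ is independent of $\zeta_t,\dots,\zeta_P$. Let $E_2$ be the event that
$$
\frac\kappa m\big|\langle\zeta_j,z_t^{l(j)}\rangle\big|<\frac1{2P}\qquad\text{for all }t\le j\le P .
$$
By Hoeffding's inequality,
$$
\mathbb P(E_1^c\cup E_2^c)\le Pe^{-m/(2\kappa^2)}+2P^2e^{-m/(8\kappa^2P^2)}.
$$
This is at most $0.1$ for $m=\lceil C\kappa^2P^2\log(2P)\rceil$.

On $E_2$ we have $h_t(z_t)>h_j(z_t)$ for $j>t$, and $h_t(z_t)>5/2>2\ge\Phi(z_t)$. By induction, the modified run coincides with the true run, whose output therefore has loss above $2$. Averaging over sign vectors in $E_1$ gives a fixed loss with the stated property. ∎

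*Proof of Proposition 2.* Put $\omega=\sqrt{10T/d}\le1$, and define
$$
\|\theta\|_{(j)}=\max\{\langle y,\theta\rangle:\|y\|_2\le1,\ |y_j|\le\omega\},
$$
$$
F_j(\theta)=\tfrac12\|\theta\|_{(j)}^2,\qquad\Phi_j(\theta)=\tfrac12\big(\|\theta_{-j}\|_2^2+\omega^2\theta_j^2\big).
$$
The constraint set contains the ellipsoid $\|y_{-j}\|_2^2+y_j^2/\omega^2\le1$, so $F_j\ge\Phi_j$. Also $\|\theta\|_{(j)}\le\|\theta_{-j}\|_2+\omega|\theta_j|$, so $F_j\le2\Phi_j$. The algorithm's guarantee therefore applies to each $F_j$.

The value and gradient of $F_j$ agree with those of $\frac12\|\theta\|_2^2$ at the origin, and wherever $|\theta_j|<\omega\|\theta\|_2$. A nonzero query violates this inequality for at most $\omega^{-2}$ indices. For a fixed random seed, the runs on $F_j$ and on $\frac12\|\theta\|_2^2$ thus coincide for all but $T/\omega^2=d/10$ indices.

With probability at least $0.8$, the two runs coincide and return $\hat g\ge e^{-F_j}$. Since $F_j(te_j)=\omega^2t^2/2$, the claim follows. ∎
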